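\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{question}[theorem]{\indent Question}
\newtheorem{EXAMPLE}{\indent Example}[section]
\newtheorem{definition}{\indent Definition}[section]
\newenvironment{example}{\begin{EXAMPLE}\rm}{\end{EXAMPLE}}

\newcommand{\Sym}{\mathbb{S}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}

\title{Pattern-free permutation codes and an approximate McMillan theorem for lengths in a window of width $n^{3/4-o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Visk and Riet showed that pattern-free permutation codes satisfy a Kraft-type inequality whose converse is false. We prove that the converse is nearly true when the lengths are large and not too far apart: every parameter sequence with lengths between $n$ and $n+w$ and Kraft sum at most $1-w/W(n)$ belongs to a pattern-free code, where $W(n)=n^{3/4-o(1)}$. In particular, a permutation class can have a threshold window of width $n^{3/4-o(1)}$, while longest increasing subsequences give only $n^{2/3}$. The construction is optimal for two-length codes of constant density that must also tolerate errors of magnitude $t=n^\beta$, with fixed $1/4\le\beta<1$: there the largest possible difference of lengths is $n^{1-\beta-o(1)}$. Whether the exponent $3/4$ is optimal without errors is left open.
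\end{abstract}

\section{Introduction}
In the rank modulation scheme for flash memories~\cite{jiang}, a block of cells stores the permutation formed by their charge levels. If some cells cannot be read, the others show a pattern of that permutation. If the charges drift, every rank may move by a limited amount~\cite{tamo}. A code with words of several lengths is pattern-free when the loss of cells never turns one codeword into another.

Visk and Riet~\cite{visk} obtained a Kraft-type inequality for such codes from a generalisation of the LYM inequality. They also showed that the McMillan-type converse fails. Their counterexample has Kraft sum exactly 1, and it does not tell how large the failure is.

The size of the failure depends on how slowly shadows can grow. For binary strings under the subsequence relation the smallest shadows are known~\cite{ahlswede,danh}, although larger alphabets admit no theorem of Kruskal--Katona type~\cite{leck}. For ordered graphs, which include permutations, very small families were treated in~\cite{bbm}. For dense families of permutations, the slowest growth known to us comes from longest increasing subsequences. By the theorem of Baik, Deift and Johansson~\cite{bdj}, these give pattern-free codes with constant density at two lengths $n$ and $n+\Theta(n^{2/3})$.

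In this work we raise the exponent $2/3$ to $3/4-o(1)$, and we realise all parameter sequences in the window, subject to a small slack in the Kraft sum (Theorem~\ref{converse}). It follows that the Local LYM inequality of~\cite{visk} for patterns cannot be improved by more than $n^{-3/4+o(1)}$ at any density. For dense codes with two lengths that also tolerate errors of magnitude $n^\beta$, $1/4\le\beta<1$, we determine the exponent of the window exactly (Theorem~\ref{errors}). We do not prove a matching upper bound in the absence of errors.

Both results come from a permutation statistic that is spread over a range of length $n^{3/4-o(1)}$, yet can typically drop by at most $d$ when $d$ entries are inserted. It is built by alternately adding independent copies and maximising over translates.

\section{Notation}
Write $[n]:=\{1,\dots,n\}$, and let $\Sym_n$ be the set of permutations of $[n]$. The length of $\sigma$ is $|\sigma|$. The \emph{density} of $\mathcal A\subseteq\Sym_n$ is $\#\mathcal A/n!$. The \emph{pattern} of a sequence of distinct numbers is the permutation with the same relative order. We write $\pi\preceq\sigma$ if $\pi$ is the pattern of a subsequence of $\sigma$. A \emph{permutation class} is a set of permutations closed under taking patterns. The \emph{lower shadow} of $\mathcal A\subseteq \Sym_n$ consists of the patterns of length $n-1$ in its members.

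The maximum norm is $\|\cdot\|$, both on $\zz^2$ and for differences of permutations. Let $B(v,R):=\{u\in\zz^2\mid\|u-v\|\le R\}$ and $\one:=(1,1)$. Rectangles in $\zz^2$ are \emph{separated} if their projections to each axis are pairwise disjoint. The truncation
$$[x]_a^b:=\max\{a,\min\{x,b\}\}$$
is a non-decreasing 1-Lipschitz function of $x$.

A \emph{median} of $Z$ is a number $\theta$ such that both $Z\le\theta$ and $Z\ge\theta$ have probability at least $1/2$. We use Hoeffding's inequality in the following form. A sum of $P$ independent centred variables, each confined to an interval of length $b$, exceeds $x$ in absolute value with probability at most $2\exp(-2x^2/(Pb^2))$.

\section{Pattern-free codes and their parameters}
We identify a \emph{permutation code} $c$ with its finite set of codewords. Its \emph{parameter sequence} is given by $a_\ell:=\#(c\cap\Sym_\ell)$, and its \emph{permutation constant}, or Kraft sum, is
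$$\mathbb P_c:=\sum_\ell\frac{a_\ell}{\ell!}.$$
The code is \emph{pattern-free} if $\pi\not\preceq\sigma$ for all distinct codewords $\pi,\sigma$. The following is from~\cite{visk}.

\begin{proposition}\label{known}
Every pattern-free code has $\mathbb P_c\le1$. There are parameter sequences, supported on two consecutive lengths and with $\sum a_\ell/\ell!=1$, that belong to no pattern-free code.
\end{proposition}

The inequality rests on the Local LYM inequality: the density of the lower shadow of a family is at least the density of the family.

\begin{question}\label{q}
For which $w$ does the condition $\sum a_\ell/\ell!\le 1-\varepsilon$ guarantee a pattern-free code, if all lengths lie between $n$ and $n+w$?
\end{question}

\begin{example}
Let $L(\sigma)$ be the length of a longest increasing subsequence. The permutations of length $n$ with $L\ge x$, together with those of length $n+w$ with $L<x$, form a pattern-free code. For uniform $\sigma\in\Sym_n$, the variable $(L(\sigma)-2\sqrt n)/n^{1/6}$ has a continuous limit law~\cite{bdj}. Hence the largest $w$ for which both parts can have density at least $1/3$ is of order $n^{2/3}$.
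\end{example}

\section{A widely spread statistic that drops slowly}
Fix a large integer $m$. In a permutation $\sigma$ of length at least $2m$ we use the entries in positions $m+1,\dots,2m$ as a \emph{ruler}. The \emph{height} of a position $x\in[m]$ is
$$h_\sigma(x):=1+\#\{j\mid m<j\le2m,\ \sigma(j)<\sigma(x)\}.$$

\begin{theorem}\label{statistic}
There is an absolute constant $C_0>0$ such that the following holds for all large $m$, with
$$V:=m^{3/4}\exp(-C_0(\ln\ln m)^2).$$
On permutations of length at least $2m$ there are a real function $\Phi$ and a property of being \emph{good}, both determined by the pattern of the first $2m$ entries, such that:
\begin{enumerate}
\item[(i)] For uniform $\sigma$ of any given length, the probability that $\sigma$ is not good is at most $1/V$. So is the probability that $\Phi(\sigma)$ lies in any given closed interval of length 1.
\item[(ii)] Let $\sigma$ be good, and let $\sigma'$ of the same length satisfy $|h_{\sigma'}(x)-h_\sigma(x)|\le\tau$ for all $x\in[m]$. If $\pi\preceq\sigma'$, $|\pi|\ge2m$ and $d:=|\sigma|-|\pi|\le m^{3/4}$, then
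$$\Phi(\sigma)\ge\Phi(\pi)-d-\tau\sqrt m.$$
\end{enumerate}
\end{theorem}

The case $\sigma'=\sigma$, $\tau=0$ is enough for Question~\ref{q}.

Let us describe the idea, ignoring logarithms. Plot the permutation in the plane, so that an insertion shifts a part of the picture by one unit. Suppose that a local statistic looks at a square of side $R$, fluctuates by $A$, and changes by only $A/R$ when the square is shifted by one unit. The sum of $M$ copies along a diagonal fluctuates by $A\sqrt M$. The effects of a shift on the copies have mean zero, so they add up to just $\sqrt MA/R$. We can therefore afford $M=(R/A)^2$.

The sum is too sensitive to shifts to be used again in this way. However, its maximum over all nearby translates is insensitive to shifts and fluctuates almost as much, so the step can be repeated. The ratio $A^2/R$ is preserved. Starting from $A=R=\sqrt m$ and ending at $R=m$, we reach $A=m^{3/4}$. (Gaining insensitivity to shifts by looking at all translates is a familiar device for the edit distance, see~\cite{ostrovsky}.)

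Throughout this section
$$g:=\lceil\ln m\rceil,\qquad N:=\lfloor m/g^2\rfloor,\qquad Q:=[N]^2,$$
and $Q^\circ$ is the set of points of $Q$ with both coordinates in $[N/4,3N/4]$. We assume that $m$ exceeds a suitable absolute constant.

\subsection{Diagrams and a random model}
The \emph{diagram} of $\sigma$ is $\omega_\sigma:=\{(x,h_\sigma(x))\mid x\in[m]\}$. We compare it with the following random set $\omega\subseteq Q$, called the \emph{model}.

Let $b_1,\dots,b_N$ be independent, each distributed as an exponential variable of mean $1/m$ conditioned to be at most $g^2/m$. Then $\sum b_y\le1$. Given these numbers, each column $x\in[N]$ independently receives the single point $(x,y)$ with probability $b_y$, or no point with probability $1-\sum b_y$.

Given the $b_y$, the part of $\omega$ in a rectangle $I\times J$ has a law determined by $\#I$ and $(b_y)_{y\in J}$, and disjoint sets of columns are independent. Therefore the model has two properties.
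\begin{itemize}
\item \emph{Stationarity.} Its restrictions to two translates of a rectangle, both inside $Q$, have the same law up to translation.
\item \emph{Independence.} Its restrictions to separated rectangles in $Q$ are independent.
\end{itemize}

The next comparison is of the kind made in~\cite{diaconis}.

\begin{lemma}\label{transfer}
For uniform $\sigma$ of any length at least $2m$ and every family $\mathcal E$ of subsets of $Q$,
$$\Pr(\omega_\sigma\cap Q\in\mathcal E)\le2\Pr(\omega\in\mathcal E)+2Ne^{-g^2}.$$
\end{lemma}

\begin{proof}
Generate $\sigma$ as the pattern of independent uniform numbers in $[0,1]$. The ruler cuts $[0,1]$ into gaps of lengths $b_1,\dots,b_{m+1}$. Given the gaps, the heights are independent and equal $y$ with probability $b_y$, as in the model.

Put $s=b_1+\dots+b_N$. The density of $(b_1,\dots,b_N)$ is $\frac{m!}{(m-N)!}(1-s)^{m-N}$ for $s\le1$, while independent exponentials of mean $1/m$ have density $m^Ne^{-ms}$. The ratio is largest at $s=N/m$, where it equals
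$$\frac{m!\,(e/m)^m}{(m-N)!\,(e/(m-N))^{m-N}}.$$
By Stirling's formula this is at most 2. So some $b_y$ with $y\le N$ exceeds $g^2/m$ with probability at most $2Ne^{-g^2}$. Outside this event the density is at most twice that of the model.
\end{proof}

\subsection{Deformations}
\begin{definition}
A \emph{deformation} consists of maps $\phi_1,\phi_2:[N+1]\to\zz$ and costs $\kappa_1,\kappa_2:[N]\to[0,\infty)$ such that, for $i=1,2$ and $x\in[N]$,
$$|\phi_i(x+1)-\phi_i(x)-1|\le\kappa_i(x),\quad|\phi_i(x)-x|\le N/8.$$
Write $\phi(x,y):=(\phi_1(x),\phi_2(y))$ and
$$\kappa(I\times J):=\sum_{x\in I}\kappa_1(x)+\sum_{y\in J}\kappa_2(y).$$
The deformation \emph{carries $\omega_1$ into $\omega_2$ with error $\tau$} if for every $z\in\omega_1\cap Q$ there is $z'\in\omega_2$ with $\|z'-\phi(z)\|\le\kappa(\{z\})+\tau$.
\end{definition}

Let $B\subseteq Q$ be a square and $\delta(u):=\phi(u)-u$. The definition gives
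\begin{equation}\label{distort}
\|\phi(u)-\phi(v)\|\le\|u-v\|+\kappa(B)\quad(u,v\in B).
\end{equation}
If $u_1,\dots,u_P\in B$ increase in both coordinates, it also gives
\begin{equation}\label{variation}
\sum_{p=2}^P\|\delta(u_p)-\delta(u_{p-1})\|_1\le\kappa(B).
\end{equation}
Finally, the costs of separated squares inside $B$ add up to at most $\kappa(B)$.

\begin{lemma}\label{deform}
Let $\pi,\sigma,\sigma',d,\tau$ be as in Theorem~\ref{statistic}(ii), where $\sigma$ need not be good. Some deformation with $\kappa(Q)\le3d$ and $\|\phi(u)-u\|\le2d$ on $Q$ carries $\omega_\pi$ into $\omega_\sigma$ with error $\tau$.
\end{lemma}

\begin{proof}
Let $\iota(1)<\iota(2)<\cdots$ be the positions of an occurrence of $\pi$ in $\sigma'$, so that $x\le\iota(x)\le x+d$. Put $\phi_1:=\iota$ and $\kappa_1(x):=\iota(x+1)-\iota(x)-1$. These costs add up to at most $d$.

The two rulers have the sets of values
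\begin{align*}
G&:=\{\sigma'(\iota(j))\mid m<j\le2m\},\\
G'&:=\{\sigma'(j)\mid m<j\le2m\}.
\end{align*}
If $m<j\le2m-d$ then $m<\iota(j)\le2m$. Hence $\#(G\triangle G')\le2d$. List $G$ as $\gamma_1<\dots<\gamma_m$, let $\gamma_0:=0$, and put
\begin{align*}
\phi_2(y)&:=1+\#\{\gamma\in G'\mid\gamma\le\gamma_{y-1}\},\\
\kappa_2(y)&:=\#\big((G\triangle G')\cap(\gamma_{y-1},\gamma_y]\big).
\end{align*}
The interval $(\gamma_{y-1},\gamma_y]$ contains one element of $G$ and $\phi_2(y+1)-\phi_2(y)$ elements of $G'$. These numbers differ by at most $\kappa_2(y)$. The costs $\kappa_2$ add up to at most $2d$, and $\phi_2(1)=1$, so $|\phi_2(y)-y|\le2d\le N/8$.

Let $(x,y)\in\omega_\pi\cap Q$. Then $\iota(x)\le m$ and $\gamma_{y-1}<\sigma'(\iota(x))<\gamma_y$. The difference $h_{\sigma'}(\iota(x))-\phi_2(y)$ counts the elements of $G'$ strictly between $\gamma_{y-1}$ and $\sigma'(\iota(x))$. None of them is in $G$, so there are at most $\kappa_2(y)$. Thus $z'=(\iota(x),h_\sigma(\iota(x)))$ is as required.
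\end{proof}

\subsection{Scores}
Put $R_0:=2\lfloor\sqrt m/6\rfloor$.

\begin{definition}
A \emph{score} of radius $R\in\zz$, $R_0\le R\le N/4$, amplitude $A>0$ and order $j$ is a function $X(\omega,v)\in[0,A]$ of a finite set $\omega\subset\zz^2$ and a point $v\in\zz^2$ with the following properties.
\begin{enumerate}
\item[(S1)] $X(\omega,v)$ depends only on $(\omega\cap B(v,R))-v$.
\item[(S2)] $|X(\omega,u)-X(\omega,v)|\le\lambda\|u-v\|$, where $\lambda:=g^9A/R$.
\item[(S3)] In the model, if $B(v,R)\subseteq Q$, then $X(\omega,v)$ takes each of the values $0$ and $A$ with probability at least $1/10$.
\item[(S4)] There is a family $\mathcal G$ of subsets of $Q$, with $\Pr(\omega\notin\mathcal G)\le jm^3e^{-g^2/2}$ in the model, for which the following holds. If a deformation carries $\omega_1$ into $\omega_2$ with error $\tau$, if $\omega_2\cap Q\in\mathcal G$, and if $B=B(v,R)\subseteq Q^\circ$, then
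$$X(\omega_2,\phi(v))\ge X(\omega_1,v)-(2j+1)\kappa(B)-\frac{\tau R}{R_0}.$$
\end{enumerate}
\end{definition}

\begin{lemma}\label{base}
There is a score of radius $R_0$, amplitude $A_0:=g^{-13}R_0$ and order $0$.
\end{lemma}

\begin{proof}
With distance measured in the maximum norm, let
$$X(\omega,v):=2g^{-13}\,[R_0-\operatorname{dist}(v,\omega)]_0^{R_0/2}.$$
Properties (S1) and (S2) are clear.

Given the $b_y$, a square of side $k$ is empty with probability $(1-s)^k$, where $s$ is a sum of $k$ of the $b_y$. If $k\sim\alpha\sqrt m$ with $\alpha>0$ fixed, then $ks\to\alpha^2$ in probability by the law of large numbers. So $B(v,R_0)$ is empty with probability tending to $e^{-4/9}$, and $B(v,R_0/2)$ is non-empty with probability tending to $1-e^{-1/9}$. Both limits exceed $1/10$, which gives (S3).

For (S4), let $\mathcal G$ contain all subsets of $Q$. We may assume $X(\omega_1,v)>0$, so a point $z\in\omega_1$ nearest to $v$ lies in $B$. By~(\ref{distort}), the corresponding $z'\in\omega_2$ satisfies $\|z'-\phi(v)\|\le\|z-v\|+2\kappa(B)+\tau$. The score therefore drops by at most $2g^{-13}(2\kappa(B)+\tau)\le\kappa(B)+\tau$.
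\end{proof}

The next lemma is the main step.

\begin{lemma}\label{step}
Let $X$ be a score of radius $R$, amplitude $A$ and order $j$. Let $M$ be an integer with
$$g^2\le M\le g^{-24}(R/A)^2,\qquad R':=g^5MR\le N/4.$$
Then there is a score $X'$ of radius $R'$, amplitude $A':=A\sqrt M/g$ and order $j+1$.
\end{lemma}

\begin{proof}
Let $\mu$ be the mean of $X(\omega,v)$ in the model, for $B(v,R)\subseteq Q$. Put
$$K:=g^4,\qquad r:=3MR,\qquad H:=g^3A\sqrt M.$$
For $0\le k<K$ and $0\le i<M$ define $\bt_{k,i}:=(4kr+3iR)\one$ and
$$Y_k(\omega,u):=\sum_{i=0}^{M-1}\big(X(\omega,u+\bt_{k,i})-\mu\big).$$
For $0\le k\le K$ let $U_k:=Y_0+\dots+Y_{k-1}$ and
$$Z_k(\omega,v):=\max_{u\in\zz^2}\Big([U_k(\omega,u)]_{-H}^H-\frac{2H}r\|u-v\|\Big).$$
Comparison with $u=v$ shows that the maximum is attained in $B(v,r)$. Also $Z_0=0$ and $|Z_k|\le H$.

For $u\in B(v,r)$, the value $Y_k(\omega,u)$ depends only on the part of $\omega$ in
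$$D_k:=v+[(4k-1)r-R,\ (4k+2)r]^2.$$
The squares $D_0,\dots,D_{K-1}$ are separated and lie in $B(v,4Kr)\subseteq B(v,R')$.

Let $\theta_k$ be a median of $Z_k(\omega,v)$ in the model, for $B(v,R')\subseteq Q$. By stationarity we may take it independent of $v$. Since $\theta_0=0$ and $\theta_K\le H$, there is $k<K$ with
\begin{equation}\label{median}
\theta_{k+1}-\theta_k\le H/K=A'.
\end{equation}
Fix this $k$ and define
$$X':=[Z_{k+1}-\theta_{k+1}]_0^{A'}.$$
Property (S1) has been checked. Property (S2) holds because $X'$ has Lipschitz constant at most
\begin{equation}\label{lip}
\frac{2H}r\le\frac{g^3A}{R\sqrt M}=\frac{g^9A'}{R'}\le1,
\end{equation}
where we used that the bounds on $M$ force $R/A\ge g^{13}$.

\emph{Proof of (S3).} Clearly $\Pr(X'=0)\ge1/2$. Let $u^*$ be the lexicographically first point of $B(v,r)$ at which the maximum defining $Z_k$ is attained, and put $\xi:=Y_k(\omega,u^*)$. Both $Z_k$ and $u^*$ are determined by the part of $\omega$ in $D_0\cup\dots\cup D_{k-1}$. By independence and stationarity, $\xi$ is independent of $Z_k$ and is distributed as a sum of $M$ independent copies of $X-\mu$.

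These copies are bounded by $A$, and by (S3) for $X$ their variance is at least $(\mu^2+(A-\mu)^2)/10\ge A^2/20$. As $M\ge g^2$, the Berry--Esseen theorem gives $\Pr(\xi\ge2A')=1/2-O(1/g)$. Thus
$$\Pr(Z_k\ge\theta_k,\ \xi\ge2A')\ge1/4-O(1/g).$$
By Hoeffding's inequality, with probability at least $1-4N^2e^{-2g^2}$ we have $|U_k(\omega,u)|\le H$ and $|U_{k+1}(\omega,u)|\le H$ for all $u\in B(v,r)$. In that case $Z_{k+1}\ge Z_k+\xi$. By~(\ref{median}) we get $Z_{k+1}\ge\theta_{k+1}+A'$, that is $X'=A'$, with probability at least $1/4-o(1)$.

\emph{Proof of (S4).} Write $U=U_{k+1}$ and $Z=Z_{k+1}$. List the offsets occurring in $U$ in increasing order as $\bt_1=0,\bt_2,\dots,\bt_P$, so that $P\le KM$. Let $\mathcal G$ be the family belonging to $X$. Let $\mathcal G'$ consist of those $\omega\in\mathcal G$ for which
\begin{equation}\label{cancel}
\Big|\sum_{i=p}^P\big(X(\omega,u+\bt_i+\epsilon)-X(\omega,u+\bt_i)\big)\Big|\le1
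\end{equation}
for all $p\in[P]$, all $\epsilon\in\{(\pm1,0),(0,\pm1)\}$, and all $u$ such that the squares $B(u+\bt_i,R+1)$, $i\in[P]$, lie in $Q$.

These squares are separated. So in the model the terms of~(\ref{cancel}) are independent. They have mean zero by stationarity, and they are bounded by $\lambda$. Moreover
$$P\lambda^2\le g^4\cdot g^{-24}(R/A)^2\cdot g^{18}(A/R)^2=g^{-2}.$$
Hence each of the at most $4N^3$ conditions~(\ref{cancel}) fails with probability at most $2e^{-g^2/2}$. This gives the required bound on $\Pr(\omega\notin\mathcal G')$.

Now let a deformation carry $\omega_1$ into $\omega_2$ with error $\tau$, where $\omega_2\cap Q\in\mathcal G'$, and let $B'=B(v,R')\subseteq Q^\circ$. Choose $u\in B(v,r)$ attaining the maximum in $Z(\omega_1,v)$. Put $u_i:=u+\bt_i$ and $\delta_i:=\phi(u_i)-u_i$. Telescoping gives
\begin{align*}
&\sum_{i=1}^P\big(X(\omega_2,u_i+\delta_i)-X(\omega_2,u_i+\delta_1)\big)\\
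&\quad=\sum_{p=2}^P\sum_{i=p}^P\big(X(\omega_2,u_i+\delta_p)-X(\omega_2,u_i+\delta_{p-1})\big).
\end{align*}
Join $\delta_{p-1}$ to $\delta_p$ by a shortest lattice path and apply~(\ref{cancel}) to each step. This is allowed, since all points of the path have norm at most $N/8$ and so all squares involved stay in $Q$. The inner sum is therefore at most $\|\delta_p-\delta_{p-1}\|_1$. By~(\ref{variation}), the whole expression is at most $\kappa(B')$.

We have $u_i+\delta_1=\phi(u)+\bt_i$ and $u_i+\delta_i=\phi(u_i)$. Applying (S4) for $X$ in the separated squares $B(u_i,R)\subseteq B'$, we obtain
\begin{align*}
U(\omega_2,\phi(u))&\ge\sum_{i=1}^P\big(X(\omega_2,\phi(u_i))-\mu\big)-\kappa(B')\\
&\ge U(\omega_1,u)-(2j+2)\kappa(B')-\frac{\tau PR}{R_0}.
\end{align*}
Use $\phi(u)$ as a candidate in the maximum defining $Z(\omega_2,\phi(v))$. By~(\ref{distort}), (\ref{lip}) and $PR\le R'$,
$$Z(\omega_2,\phi(v))\ge Z(\omega_1,v)-(2j+3)\kappa(B')-\frac{\tau R'}{R_0}.$$
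Truncation preserves this inequality, so it holds for $X'$.
\end{proof}

\begin{lemma}\label{top}
There is a score of order $J=O(\ln\ln m)$, radius $R\le m/g^{15}$ and amplitude $A\le g^{-13}R$ with
$$A\ge m^{3/4}\exp(-O((\ln\ln m)^2)).$$
\end{lemma}

\begin{proof}
Let $R^*:=m/g^{15}$. Start with Lemma~\ref{base}. Given a score of order $j$, radius $R_j$ and amplitude $A_j$, put $\rho_j:=R_j/A_j$. If $R_j>R^*/g^7$, stop. Otherwise apply Lemma~\ref{step} with
$$M_j:=\Big\lfloor\min\Big\{g^{-24}\rho_j^2,\ \frac{R^*}{g^5R_j}\Big\}\Big\rfloor.$$
We have $\rho_0=g^{13}$ and $\rho_{j+1}=g^6\sqrt{M_j}\,\rho_j$. So $\rho_j\ge g^{13}$, $M_j\ge g^2$ and $R_{j+1}\le R^*$ throughout.

If the second entry attains the minimum, then $R_{j+1}>R^*/2$ and we stop. In all earlier steps, induction gives $\rho_j=g^{6+7\cdot2^j}$ and $M_j=g^{14\cdot2^j-12}$. Since $M_j\le m$, the process stops after $J=O(\ln\ln m)$ steps.

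Each step divides $A_j^2/R_j$ by exactly $g^7$. Hence
$$A_J^2=g^{-7J-26}R_0R_J\ge g^{-7J-48}R_0\,m,$$
and $R_0\sim\sqrt m/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{statistic}}
Let $X$ be the score from Lemma~\ref{top}, with family $\mathcal G$ and $\lambda=g^9A/R\le g^{-4}$. Put $L:=g^{12}$. As $3LR\le3m/g^3$, there are points $v_1,\dots,v_L$ with $v_{i+1}=v_i+3R\one$ and $B(v_i,R)\subseteq Q^\circ$. Define
$$\Psi(\omega):=\sum_{i=1}^LX(\omega,v_i),\qquad\Phi(\sigma):=g^{-13}\Psi(\omega_\sigma).$$
Call $\sigma$ good if $\omega_\sigma\cap Q\in\mathcal G$.

For (ii), take the deformation of Lemma~\ref{deform}. By (S2), $X(\omega_\sigma,v_i)\ge X(\omega_\sigma,\phi(v_i))-2d\lambda$. Adding (S4) over the separated squares $B(v_i,R)$ gives
\begin{align*}
\Psi(\omega_\pi)-\Psi(\omega_\sigma)&\le2d\lambda L+3d(2J+1)+\tau LR/R_0\\
&\le g^{13}(d+\tau\sqrt m).
\end{align*}

For (i), the bound on permutations that are not good follows from (S4) and Lemma~\ref{transfer}. It remains to bound the probability of an interval. We first work in the model.

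With probability at least $1/100$ we have $X(\omega,v_1)=0$ and $X(\omega,v_2)=A$. The sequence $X(\omega,v_1+s\one)$, $0\le s\le3R$, then goes from $0$ to $A$ in steps of size at most $\lambda$. So for every integer $k$ with $0\le k<\lfloor A\rfloor$, at least $1/\lambda-1\ge1/(2\lambda)$ of its terms lie in $[k,k+1)$. All its terms have the same law, and hence
$$\Pr\big(X\in[k,k+1)\big)\ge\frac1{100}\cdot\frac1{2\lambda}\cdot\frac1{4R}\ge\frac{g^{-10}}{\lfloor A\rfloor}.$$
The law of $X$ is thus a mixture in which one component has weight $g^{-10}$ and gives mass $1/\lfloor A\rfloor$ to each of these intervals.

The $L$ terms of $\Psi$ are independent. Except with probability $(1-g^{-10})^L\le e^{-g^2}$, one of them is drawn from that component. Conditioning on the choices of components and on the other terms, we get
$$\Pr(\Psi(\omega)\in I)\le\frac{g^{13}+2}{\lfloor A\rfloor}+e^{-g^2}$$
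for every closed interval $I$ of length $g^{13}$. Lemmas~\ref{transfer} and~\ref{top} now give (i), if $C_0$ is large enough.\hfill$\square$

\section{An approximate converse McMillan theorem}
We can now answer Question~\ref{q} for windows of width up to $n^{3/4-o(1)}$. By Proposition~\ref{known}, some slack in the Kraft sum is necessary.

\begin{theorem}\label{converse}
There is an absolute constant $C$ such that the following holds for all large $n$, with
$$W(n):=n^{3/4}\exp(-C(\ln\ln n)^2).$$
If non-negative integers $w$ and $a_n,\dots,a_{n+w}$ satisfy
$$\sum_{\ell=n}^{n+w}\frac{a_\ell}{\ell!}\le1-\frac w{W(n)},$$
then there is a pattern-free code with exactly $a_\ell$ codewords of length $\ell$ for each $n\le\ell\le n+w$.
\end{theorem}

\begin{proof}
The case $w=0$ is trivial, so let $w\ge1$. Apply Theorem~\ref{statistic} with $m=\lfloor n/2\rfloor$, and choose $C$ so that $W(n)\le V/2$. Then $w\le m^{3/4}$ and
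\begin{equation}\label{room}
\sum_\ell\frac{a_\ell}{\ell!}+\frac{w+1}V\le1.
\end{equation}
Let $\nu(I)$ be the density of good permutations $\sigma\in\Sym_\ell$ with $\Phi(\sigma)\in I$. This finitely supported measure is the same for all $\ell\ge n$. Its total mass is at least $1-1/V$.

Choose $x_{n+w}$ below the support of $\nu$. For $\ell=n+w,\dots,n$ in turn, let $y_\ell\ge x_\ell$ be least with $\nu((x_\ell,y_\ell])\ge a_\ell/\ell!$, and put $x_{\ell-1}:=y_\ell+1$. By minimality and part (i),
$$\nu((x_\ell,x_{\ell-1}])\le\frac{a_\ell}{\ell!}+\frac1V.$$
So by~(\ref{room}) enough mass remains at every step for $y_\ell$ to exist.

As codewords of length $\ell$ take any $a_\ell$ good permutations with $x_\ell<\Phi\le y_\ell$. If $\pi$ and $\sigma$ are codewords of lengths $\ell$ and $\ell+d$ with $d\ge1$, then
$$\Phi(\pi)>x_\ell\ge y_{\ell+d}+d\ge\Phi(\sigma)+d.$$
By part (ii) with $\sigma'=\sigma$ and $\tau=0$, we have $\pi\not\preceq\sigma$.
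\end{proof}

\begin{corollary}\label{cor}
For all large $n$ the following hold.
\begin{enumerate}
\item[(a)] For every integer $0\le a\le n!$, some family of $a$ permutations of length $n$ has a lower shadow of density at most $a/n!+2/W(n-1)$.
\item[(b)] Some permutation class has density between $1/3$ and $2/3$ at every length from $n$ to $n+\lfloor W(n)/3\rfloor$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $b$ be the largest integer with
$$\frac b{(n-1)!}+\frac a{n!}\le1-\frac1{W(n-1)}.$$
By Theorem~\ref{converse} if $b\ge0$, and trivially otherwise, there is a family of size $a$ whose shadow has density at most $1-b/(n-1)!$. This is at most $a/n!+1/W(n-1)+1/(n-1)!$.

(b) Take a pattern-free code with density $1/3$ at each of the lengths $n$ and $n+\lfloor W(n)/3\rfloor$. Consider the class of permutations containing no codeword of length $n$. Its density is $2/3$ at the first length and at least $1/3$ at the second. The density of a class is non-increasing in the length, as one sees by deleting the last entry.
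\end{proof}

\section{Optimality under limited-magnitude errors}
The construction still works when the ranks are perturbed, as in the error model of~\cite{tamo}. In this setting we can also bound the window from above.

\begin{definition}
Families $\mathcal A\subseteq\Sym_n$ and $\mathcal B\subseteq\Sym_{n+w}$ form a \emph{$t$-tolerant code} if $\pi\not\preceq\sigma'$ whenever $\pi\in\mathcal A$, $\sigma\in\mathcal B$, $\sigma'\in\Sym_{n+w}$ and $\|\sigma'-\sigma\|\le t$. Let $w_t(n)$ be the largest $w$ for which there is such a code with both densities at least $1/3$, or $0$ if there is none.
\end{definition}

A 0-tolerant code with $w\ge1$ is just a pattern-free code with two lengths, so $w_0(n)\ge\lfloor W(n)/3\rfloor$. Also $w_t(n)<2n$ for every $t$. Indeed, if $w\ge2n$, then a uniform $\sigma\in\Sym_{n+w}$ has three blocks of length $n$ with independent uniform patterns, and $\mathcal B$ has density at most $(2/3)^3<1/3$.

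\begin{theorem}\label{errors}
(a) If $n$ is large and $\ln^2n\le t\le n$, then $w_t(n)\le124\,n/t$.

(b) If $1/4\le\beta<1$ is fixed and $t=n^\beta$, then
$$w_t(n)=n^{1-\beta-o(1)}.$$
\end{theorem}

For (a) we steer a random sequence into $\mathcal A$ one symbol at a time, paying in entropy. This follows Marton's coupling method~\cite{marton}; steering by rejection appears in~\cite{etesami}.

\begin{lemma}\label{reject}
Let $f$ be a probability distribution on $[q]$ and $\eta:=\sum_jf(j)\ln(qf(j))$. There is a randomised rule that reads independent uniform symbols of $[q]$, stops after $1+q\eta$ symbols on average, and outputs a symbol with law $f$ that differs by at most 1 from the last symbol read.
\end{lemma}

\begin{proof}
If $\eta=0$ then $f$ is uniform and we output the first symbol. Otherwise let $\Lambda:=1+q\eta$ and $\zeta:=\min\{1,q\eta\}$. For $S\subseteq[q]$ with $s=\#S/q$, the variational inequality for relative entropy gives
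$$\zeta f(S)\le\eta+\ln\big(1+s(e^\zeta-1)\big)\le\eta+s\zeta(1+\zeta).$$
Hence $f(S)\le\Lambda(s+1/q)$. Let $S^+$ be the set of symbols within distance 1 of $S$. If $S$ is neither empty nor $[q]$, then $\#S^+\ge\#S+1$. So $f(S)\le\Lambda\,\#S^+/q$ for all $S$.

By the weighted form of Hall's theorem there are numbers $F(i,j)\ge0$, vanishing for $|i-j|>1$, with $\sum_iF(i,j)=f(j)$ and $\sum_jF(i,j)\le\Lambda/q$. On reading $i$, output $j$ with probability $qF(i,j)/\Lambda$, and with the remaining probability read on. Each reading produces the output $j$ with probability $f(j)/\Lambda$, which proves the Lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{errors}]
(a) Let $\mathcal A,\mathcal B$ be a $t$-tolerant code with densities at least $1/3$, so that $w<2n$. Put $q:=\lceil30n/t\rceil$ and cut $[0,1]$ into $q$ equal cells. Take a uniform point of $[0,1]^n$ conditioned to have its pattern in $\mathcal A$, and let $\nu$ be the law of its word of cells. Then $\nu(z)\le3q^{-n}$ for all $z\in[q]^n$.

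Let $y_1,y_2,\dots$ be independent and uniform in $[0,1]$. Reading their cells in order, we generate a word $z$ with law $\nu$. For its $k$th symbol we apply Lemma~\ref{reject} to the conditional law of $z_k$ given $z_1,\dots,z_{k-1}$. By the chain rule, the expected sum of the $n$ values of $\eta$ is $\sum_z\nu(z)\ln(q^n\nu(z))\le\ln3$. So the number of symbols read exceeds $n$ by at most $q\ln3$ on average. It exceeds $n+w$ with probability at most $q\ln3/(w+1)$.

Each cell contains on average at most $t/10$ of the numbers $y_1,\dots,y_{n+w}$. By Chernoff's bound, the probability that some cell contains more than $t/5$ of them is at most $qe^{-t/30}=o(1)$.

Suppose that neither of these two events occurs, and let $\sigma$ be the pattern of $y_1,\dots,y_{n+w}$. Since $\nu(z)>0$, we can move the $n$ numbers at which outputs were made into the cells $z_1,\dots,z_n$, without creating ties, so that their pattern is in $\mathcal A$. Let $\sigma'$ be the pattern of the whole new sequence. Every number has moved by at most one cell. Two numbers can thus change order only if their original cells are at most two apart, and so $\|\sigma'-\sigma\|\le5\cdot t/5=t$. Therefore $\sigma\notin\mathcal B$.

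As $\sigma$ is uniform, we obtain $1/3\le q\ln3/(w+1)+o(1)$. Hence $w\le4q\le124n/t$.

(b) The upper bound is (a). For the lower bound fix $0<\alpha<\frac43(1-\beta)$, and note that $\alpha<1$. Apply Theorem~\ref{statistic} with $m=\lfloor n^\alpha\rfloor$, and put
$$w:=\lfloor V/20\rfloor,\qquad\tau:=20tm/n+\ln^2n.$$
Then $w=n^{3\alpha/4-o(1)}$. The choice of $\alpha$ gives $\beta-1+3\alpha/2<3\alpha/4$, so $\tau\sqrt m\le w$ for large $n$.

Call $\sigma\in\Sym_{n+w}$ \emph{spread} if every interval of at most $4t+1$ values contains at most $\tau$ ruler entries. For uniform $\sigma$, the number of ruler entries in such an interval is hypergeometric with mean at most $5tm/n\le\tau/4$. It exceeds $\tau$ with probability at most $(e/4)^\tau$. So $\sigma$ is spread with probability $1-o(1)$.

If $\|\sigma'-\sigma\|\le t$, two entries can change order only when their values in $\sigma$ differ by at most $2t$. For spread $\sigma$ this gives $|h_{\sigma'}(x)-h_\sigma(x)|\le\tau$ for all $x\in[m]$.

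Let $\theta$ be a median of $\Phi$, whose law is the same at both lengths. Let $\mathcal A:=\{\pi\in\Sym_n\mid\Phi(\pi)\ge\theta\}$. Let $\mathcal B$ consist of the good and spread $\sigma\in\Sym_{n+w}$ with $\Phi(\sigma)<\theta-2w$. Then $\mathcal A$ has density at least $1/2$, and by Theorem~\ref{statistic}(i) the density of $\mathcal B$ is at least $1/2-2w/V-o(1)>1/3$. By Theorem~\ref{statistic}(ii) the code is $t$-tolerant. Since $\alpha$ can be arbitrarily close to $\frac43(1-\beta)$, the claim follows.
\end{proof}

Taking $\beta=1/4$, we see that the exponent $3/4$ is attained by codes that tolerate errors of magnitude $n^{1/4}$, and that no such code of these densities does better.

\section{Open problems}
Without errors, this paper proves only $n^{3/4-o(1)}\le w_0(n)<2n$. Is $w_0(n)=n^{3/4+o(1)}$? Can the factor $\exp(-C(\ln\ln n)^2)$ in Theorem~\ref{converse} be replaced by a power of $\ln n$? Is there a single permutation $\pi$ of each large length whose containment has a threshold window wider than that of the increasing pattern by a power of $n$?

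\end{document}
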